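# Minimax estimation of the ergodic rate in bifurcating Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the ergodic rate $\alpha$ of a bifurcating Markov chain can be estimated from $n$ generations, without reversibility. For traits of dimension $d$ and transition densities of Hölder regularity $s>0$, the minimax risk is of order $n^{-(2s+d)/(2d)}$, which is logarithmic in the number of cells. We construct an estimator that attains this rate and is also optimal at each kernel with $\alpha>0$: its value is the exact ergodic rate of a kernel at distance $O(2^{-n/2})$ from the true one. Finally, from a single generation, $\max(\alpha,2^{-1/2})$ can be estimated, while smaller values of $\alpha$ are not identifiable.

## 1. Introduction

The subject of this paper is the estimation of the ergodic rate of a bifurcating Markov chain. This number decides which limit theorem the chain obeys, and it enters the hypotheses and the tuning of nonparametric estimators. In practice it is unknown. We begin with the model and the notation.

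### 1.1. Bifurcating Markov chains

Let $S=[0,1]^d$, $\mathbb G_k=\{0,1\}^k$ and $\mathbb T_n=\bigcup_{k\le n}\mathbb G_k$. A transition density is a function $\mathcal P\ge0$ on $S^3$ such that $\int\mathcal P(x,y,z)\,dy\,dz=1$ for all $x$.

In the bifurcating Markov chain (BMC) of Guyon [8], the root $X_\emptyset$ has some law $\nu$. Given the generations up to $k$, the pairs $(X_{u0},X_{u1})$, $u\in\mathbb G_k$, are independent with densities $\mathcal P(X_u,\cdot,\cdot)$. Along a uniformly chosen lineage, the traits form a Markov chain with kernel
$$\mathcal Q(x,y)=\frac12\int_S\big(\mathcal P(x,y,z)+\mathcal P(x,z,y)\big)\,dz .$$

We write $M_{\mathbb A}(f)=\sum_{u\in\mathbb A}f(X_u)$, and $u\mathbb G_k$ for the set of descendants of $u$ after $k$ generations. Except in Section 5, the observation is $(X_u,u\in\mathbb T_n)$. We set $N=2^n$. The law $\nu$ is fixed and arbitrary.

### 1.2. Assumptions on the transition density and ergodic rate

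Let $s>0$ and $k=\lceil s\rceil-1$. The Hölder norm $\|g\|_s$ is the maximum of the supremum norms of the derivatives of $g$ of order at most $k$ and of the $(s-k)$-Hölder constants of those of order $k$. We set
$$\bar s=\min(s,1),\qquad p=\frac{2d}{2s+d}.$$

**Assumption 1.1.** For a given $L>1$, $\mathcal P$ belongs to the set $\Theta$ of transition densities with $\|\mathcal P\|_s\le L$ and $\mathcal P\ge1/L$.

Then $\mathcal Q$ has a unique invariant density $\mu$, and $1/L\le\mu\le L$. Let $\mathcal B$ be the space of bounded measurable complex functions on $S$, with the supremum norm. Let $\mathcal B_0$ be its quotient by the constants, and $A$ the operator induced by $\mathcal Q$ on $\mathcal B_0$. This operator is compact by Ascoli's theorem, and $\|A\|\le1-1/L$. The *ergodic rate* is its spectral radius:
$$\alpha=\alpha(\mathcal P)=\lim_{k\to\infty}\ \sup_{\|f\|_\infty\le1}\big\|\mathcal Q^kf-\langle\mu,f\rangle\big\|_\infty^{1/k}.$$
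We put $\Theta_a=\{\mathcal P\in\Theta:\alpha(\mathcal P)\ge a\}$.

*Remark 1.2.* Empirical means of a BMC have three regimes of fluctuation, according to the sign of $2\alpha^2-1$ (Bitseki Penda and Delmas [3]). The adaptive estimators of [4] are analysed for $\alpha<1/2$. The central limit theorem of Bitseki Penda [2] for the kernel estimator of $\mathcal P$ with bandwidth $2^{-n\gamma}$ assumes $2\alpha^2<2^{3d\gamma}$. To choose the bandwidth, [2] estimates $\alpha$ by a root of a long-lag empirical autocorrelation, following [9]. No property of this estimator is proved there, and this is our starting point.

*Remark 1.3.* For ordinary Markov chains, the statistical results known to us rest on self-adjointness. They concern the spectral gap of finite reversible chains [11], the pseudo-spectral gap of finite chains, which is defined through reversibilizations [17], and the eigenvalues of self-adjoint transition operators [13]. We know of no minimax result for $\alpha$ itself over a nonparametric class of non-reversible kernels.

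Section 2 defines the estimator. Section 3 gives the minimax rate, Section 4 local optimality and asymptotic normality, and Section 5 the case of one observed generation. The proofs occupy Sections 6–9, and auxiliary results are collected in Section 10. Unless otherwise stated, the constants $c,C>0$ depend only on $d,s,L$ and the integer $K$ below, and $n$ is large in terms of these parameters.

## 2. An estimator of the ergodic rate $\alpha$

Fix an integer $K\ge1$. Partition $S$ into $m=\lceil N^{1/(5d)}\rceil^d$ equal cubes, denoted by $I,J$. Let $U=\mathbb G_{n-K}$ and $U_I=\{u\in U:X_u\in I\}$. For $1\le k\le K$, define the stochastic matrix
$$\widehat T_k(I,J)=\frac1{2^k|U_I|}\sum_{u\in U_I}M_{u\mathbb G_k}(\mathbf 1_J),$$
and define matrices $\widehat\Gamma_k$ recursively by
$$\widehat T_k=\sum_{j=1}^k\widehat\Gamma_j\widehat T_{k-j},\qquad \widehat T_0=\mathrm{Id}.\tag{2.1}$$
By induction, $\widehat\Gamma_1\mathbf 1=\mathbf 1$ and $\widehat\Gamma_k\mathbf 1=0$ for $k\ge2$. Hence
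$$\chi(z)=\frac1{z-1}\det\Big(z^K\,\mathrm{Id}-\sum_{k=1}^Kz^{K-k}\widehat\Gamma_k\Big)$$
is a polynomial. Let $\widehat\rho$ be the largest modulus of its roots. Our estimator is
$$\widehat\alpha_n=\min(\widehat\rho,1),$$
with $\widehat\alpha_n=0$ if some $U_I$ is empty. It uses only the last $K+1$ generations.

*Remark 2.1.* For $K=1$, $\widehat\alpha_n$ is the second largest eigenvalue modulus of the histogram transition matrix. The further matrices $\widehat\Gamma_k$ account for the memory created by binning. Recursion (2.1) is the discrete Mori–Zwanzig, or transfer tensor, recursion [6, 14].

## 3. Minimax optimality of $\widehat\alpha_n$

**Theorem 3.1.** *Let $K\ge1$. There are $a_0,c,C>0$ and $n_0$ such that, for all $n\ge n_0$ and $a\in[0,a_0]$,*
$$c\,n^{-1/p}e^{-Cna^p}\le\inf_{\widetilde\alpha}\sup_{\mathcal P\in\Theta_a}\mathbb E|\widetilde\alpha-\alpha|\le\sup_{\mathcal P\in\Theta_a}\mathbb E|\widehat\alpha_n-\alpha|\le C\,n^{-1/p}e^{-cna^p},$$
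*where the infimum is over all estimators. The upper bound holds for all $a<1$. In particular,*
$$\inf_{\widetilde\alpha}\sup_{\mathcal P\in\Theta}\mathbb E|\widetilde\alpha-\alpha|\asymp(\log N)^{-\frac sd-\frac12}.$$

The proof is given in Section 6. Thus $\alpha$ is much harder to estimate than $\mathcal P$, for which the rates are polynomial in $N$ [4]. If $\alpha$ is known to exceed a small $a$, the rate becomes polynomial, but with an exponent of order $a^p$ only. The estimator achieves these rates without knowledge of $s$, $L$ or $a$.

*Remark 3.2.* Logarithmic moduli of continuity for the spectrum of Schatten class operators are known, see Bandtlow [1], and Lemma 10.1 is an estimate of the same type. The lower bound uses the classical sensitivity of a Jordan block [15]. We spread this block with a Hadamard matrix so that it saturates the Hölder constraint.

## 4. Local optimality and asymptotic normality for $\widehat\alpha_n$

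In this section we assume $K>5d/(2\bar s)$. The next result describes the error at each kernel. For every $s>0$ and in all three regimes, one does as well as if $\mathcal P$ were known up to $N^{-1/2}$ in Hölder norm.

**Theorem 4.1.** *Let $a>0$. There are $C$ and $n_0$, depending also on $a$, with the following property. For all $\mathcal P\in\Theta_a$, $n\ge n_0$ and $0<\eta\le1/(2L)$, on an event of probability at least $1-C/(N\eta^2)$, there is a transition density $\mathcal P'$ such that*
$$\widehat\alpha_n=\alpha(\mathcal P')\qquad\text{and}\qquad\|\mathcal P'-\mathcal P\|_s\le\eta .$$

On this event the error is at most the local modulus of continuity
$$\omega(\mathcal P,\eta)=\sup\{|\alpha(\mathcal P')-\alpha(\mathcal P)|:\|\mathcal P'-\mathcal P\|_s\le\eta\},$$
a benchmark in the spirit of [5, 7]. For $\alpha>0$, let $k_*$ be the size of the largest Jordan block of $A$ among the eigenvalues of modulus $\alpha$.

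**Corollary 4.2.** *Let $a>0$, $\mathcal P\in\Theta_a$ and $n\ge n_0$.*

*(i) Suppose that some estimator based on $n$ generations, possibly tailored to $\mathcal P$, has error at most $\varepsilon$ with probability at least $3/4$ under every $\mathcal P'$ with $\|\mathcal P'-\mathcal P\|_s\le(4LN)^{-1/2}$. Then, under $\mathcal P$,*
$$\mathbb P\big(|\widehat\alpha_{n+j}-\alpha|>2\varepsilon\big)\le C2^{-j}\qquad\text{for all }j\ge0 .$$

*(ii) For fixed $\mathcal P$, $\omega(\mathcal P,\eta)\asymp\eta^{1/k_*}$ as $\eta\to0$. Consequently $\widehat\alpha_n-\alpha=O_{\mathbb P}(N^{-1/(2k_*)})$, and the accuracy $\varepsilon$ in (i) cannot be $o(N^{-1/(2k_*)})$.*

Both statements are proved in Section 7.

*Remark 4.3.* Every pair $(\alpha,k_*)\in(0,1)\times\mathbb N^*$ occurs when $L$ is large enough. Let $(\vartheta_i)_{0\le i\le k}$ be a smooth partition of unity, and let $f_i$ be a smooth density supported in $\{\vartheta_i=1\}$. For $\theta,\rho\in(0,1)$, let $G$ be the stochastic matrix with $G_{ii}=\rho$ and $G_{i,i+1}=1-\rho$ for $i<k$, and $G_{kk}=1$. Take conditionally independent daughters with kernel
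$$\mathcal Q(x,y)=1-\theta+\theta\sum_{i,j}\vartheta_i(x)G_{ij}f_j(y).$$
This describes damage that accumulates in $k$ stages, with random resets. Here $\alpha=\theta\rho$ and $k_*=k$. Choose $\theta\rho=2^{-1/2}$. The proof of (ii) then shows that testing $2\alpha^2\le1$ against $2\alpha^2\ge1+\varepsilon$ requires $N\gtrsim\varepsilon^{-2k}$.

**Theorem 4.4.** *Let $\mathcal P\in\Theta$ with $\alpha>0$. Suppose that $A$ has only one eigenvalue $\lambda$ of modulus $\alpha$, and that it is algebraically simple. Let $\varphi,\psi$ be real functions with $\mathcal Q\varphi=\lambda\varphi$, $\int\psi(x)\mathcal Q(x,\cdot)\,dx=\lambda\psi$ and $\int\psi\varphi=1$. Let $v(x)$ be the variance of $(\varphi(X_0)+\varphi(X_1))/2$ given $X_\emptyset=x$. Then*
$$\sqrt N\,(\widehat\alpha_n-\alpha)\xrightarrow[n\to\infty]{(d)}\mathcal N\Big(0,\ 2\alpha^{2-2K}\int_S\frac{\psi^2}{\mu}\,\mathcal Q^{K-1}v\Big).$$

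The proof is in Section 8. No condition on the sign of $2\alpha^2-1$ is needed. We do not claim that this variance is the smallest possible.

## 5. Estimation of $\alpha$ from one generation

Suppose now that only $(X_u,u\in\mathbb G_n)$ is observed, together with the labels $u$. This is the setting of kin correlation analysis [10]. The critical value $2^{-1/2}$ turns out to be the exact threshold for identifiability. Put $\beta=\max(\alpha,2^{-1/2})$.

**Theorem 5.1.** *(i) There is an estimator $\widehat\beta_n$ based on $(X_u,u\in\mathbb G_n)$ such that $\sup_{\mathcal P\in\Theta}\mathbb E|\widehat\beta_n-\beta|\le CN^{-c}$.*

*(ii) Let $a_1<2^{-1/2}$, let $\nu$ be uniform, and let $L$ be large enough. For every $a\in[0,a_1]$ there is $\mathcal P\in\Theta$ with $\alpha(\mathcal P)=a$ under which each generation is an i.i.d. uniform sample.*

The proof is in Section 9. The exponent $c$ is not optimized.

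## 6. Proof of Theorem 3.1

### 6.1. Fluctuations of the matrices $\widehat\Gamma_k$

Let $\mathcal F=\sigma(X_u,u\in\mathbb T_{n-K})$, and let $\Omega_0$ be the event that $|U_I|\ge|U|/(4Lm)$ for all $I$. Given generation $n-K-1$, the $|U|/2$ traits $X_{w0}$ of its first daughters are independent, with densities at least $1/L$. Chernoff's bound gives $\mathbb P(\Omega_0^c)\le me^{-cN/m}$. We work on $\Omega_0$.

Let $V\subset\mathcal B$ be the space of functions that are constant on each cube. Define the random projection of norm one
$$\pi f=\sum_I\mathbf 1_I\,\frac1{|U_I|}\sum_{u\in U_I}f(X_u).$$
We never replace $\pi$ by a deterministic limit. This is why slow convergence of empirical means does no harm. Set
$$B=(\mathrm{Id}-\pi)\mathcal Q,\qquad T_k=\pi\mathcal Q^k|_V,\qquad\Gamma_k=\pi\mathcal QB^{k-1}|_V .$$
The Hölder continuity of $\mathcal Q$ in its first variable gives, with $\epsilon=CN^{-\bar s/(5d)}$,
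$$\|Bf\|_\infty\le\epsilon\|f\|_1,\qquad\|\Gamma_kf\|_\infty\le L\epsilon^{k-1}\|f\|_1\quad(k\ge1).\tag{6.1}$$

On $V$ we have $\mathcal Q^k=T_k+B\mathcal Q^{k-1}$, hence $\mathcal Q^{k-1}=\sum_{j<k}B^jT_{k-1-j}$. Applying $\pi\mathcal Q$ shows that $(T_k,\Gamma_k)$ satisfies (2.1).

For $f\in\mathcal B$ and $k\le K$, put
$$\xi_{u,k}(f)=2^{-k}M_{u\mathbb G_k}(f)-\mathcal Q^kf(X_u),\qquad\Delta_kf=\sum_I\mathbf 1_I\,\frac1{|U_I|}\sum_{u\in U_I}\xi_{u,k}(f).$$
Then $\Delta_k=\widehat T_k-T_k$ on $V$. We use the conventions $\Gamma_0=\widehat\Gamma_0=-\mathrm{Id}$ and $\widehat\Gamma_k=0$ for $k>K$. Let $D_k=\widehat\Gamma_k-\Gamma_k$ and, for $k\le K$,
$$D_k^\circ=\sum_{i+j+l=k,\ j\ge1}\Gamma_i\Delta_j\Gamma_l .$$

**Lemma 6.1.** *There is an event $\Omega\subset\Omega_0$ with $\mathbb P(\Omega^c)\le e^{-cN^{1/5}}$ on which, for $k\le K$,*
$$\|D_k\|\le CN^{-3/10},\qquad\|D_k-D_k^\circ\|\le CN^{-3/5}.$$
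*Moreover, if $f\in\mathcal B$ and a linear form $\ell$ on $V$ are $\mathcal F$-measurable, then on $\Omega_0$*
$$\mathbb E\big[|\ell(\Delta_kf)|^2\mid\mathcal F\big]\le\frac CN\,\|f\|_\infty^2\,\big(m\max_I|\ell(\mathbf 1_I)|\big)^2.\tag{6.2}$$

*Proof.* Given $\mathcal F$, the variables $\xi_{u,k}(f)$, $u\in U$, are independent, centered and bounded by $2\|f\|_\infty$. So the left side of (6.2) is at most $4\|f\|_\infty^2\sum_I|\ell(\mathbf 1_I)|^2/|U_I|$, which proves (6.2).

Apply Hoeffding's inequality to each of the $m$ rows and each of the $2^m$ functions in $V$ with values $\pm1$. With conditional probability at least $1-e^{-m}$, we get
$$\max_{k\le K}\|\widehat T_k-T_k\|\le Cm/\sqrt N\le CN^{-3/10}.$$
This defines $\Omega$.

For formal power series, (2.1) says that $-\sum_{k\ge0}\Gamma_kw^k$ is the inverse of $T(w)=\sum_{k\ge0}T_kw^k$. The same holds with hats, modulo $w^{K+1}$. The identity $T^{-1}-\widehat T^{-1}=T^{-1}(\widehat T-T)\widehat T^{-1}$ therefore gives
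$$D_k=\sum_{i+j+l=k,\ j\ge1}\Gamma_i\Delta_j\widehat\Gamma_l,\qquad k\le K .$$
Since $\|\widehat\Gamma_l\|\le2^l$, the first bound follows. The second follows on writing $\widehat\Gamma_l=\Gamma_l+D_l$. ∎

### 6.2. The roots of $\chi$ as eigenvalues

All the operators above map constants to constants. They therefore act on $\mathcal B_0$ or on $V_0=V/\mathbb C\mathbf 1$, with no larger norms, and we keep their names. For $2\epsilon\le\kappa\le1$, define two operators on $\ell^\infty(\mathbb N^*;\mathcal B_0)$:
$$\mathbf A(f_1,f_2,\dots)=(Af_1,\kappa f_1,\kappa f_2,\dots),\qquad\mathbf E(f_1,f_2,\dots)=\Big(\sum_{k\ge1}\kappa^{1-k}D_k\pi f_k,\,0,\,0,\dots\Big).$$
By (6.1) and Lemma 6.1, on $\Omega$,
$$\|\mathbf E\|\le C\kappa^{-K}\big(N^{-3/10}+\epsilon^K\big).\tag{6.3}$$

**Lemma 6.2.** *In the region $|z|>\kappa$, the spectra of $\mathbf A$ and $\mathbf A+\mathbf E$ consist of isolated eigenvalues of finite multiplicity. These are, respectively, the eigenvalues of $A$ and the roots of $\chi$ in that region. For $|z|\ge2\kappa$,*
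$$\|(z-\mathbf A)^{-1}\|\le\max\big(\|(z-A)^{-1}\|,1/\kappa\big).\tag{6.4}$$

*Proof.* Both operators are compact perturbations of $\kappa$ times the shift, which gives the first assertion. The equation $(z-\mathbf A)(f_k)=(g_k)$ reads $(z-A)f_1=g_1$ and $f_{k+1}=(g_{k+1}+\kappa f_k)/z$. This identifies the spectrum of $\mathbf A$ and gives (6.4).

An eigenvector of $\mathbf A+\mathbf E$ for $z$ has the form $f_k=(\kappa/z)^{k-1}f$, where $f\neq0$ solves
$$zf=Af+\sum_{k\ge1}z^{1-k}D_k\pi f.$$
Put $g=\pi f$. The $(\mathrm{Id}-\pi)$ component of this equation is $z(f-g)=Bf$, that is, $f=\sum_{j\ge0}z^{-j}B^jg$. The $\pi$ component then becomes
$$zg=\sum_{k\ge1}z^{1-k}(\Gamma_k+D_k)g=\sum_{k=1}^Kz^{1-k}\widehat\Gamma_kg.$$
Conversely, since $\pi B=0$, each nonzero solution $g\in V_0$ yields an eigenvector by these formulas. Finally, the determinant of $z^K-\sum_kz^{K-k}\widehat\Gamma_k$ on $V_0$ is $z^{1-K}\chi(z)$. So such a $g$ exists exactly when $\chi(z)=0$. ∎

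Suppose that $t\ge2\kappa$ and $\|\mathbf E\|\sup_{|z|=t}\|(z-\mathbf A)^{-1}\|<1$. Then the circle $|z|=t$ lies in the resolvent set of $\mathbf A+\theta\mathbf E$ for all $\theta\in[0,1]$. The spectral projection associated with $\{|z|>t\}$ is continuous in $\theta$, so its rank is constant [12]. Hence
$$\alpha\le t\iff\widehat\rho\le t.\tag{6.5}$$

### 6.3. The upper bound

Let $b_n=n^{-1/p}$ and $\kappa=b_n/2$. By (6.3), $\|\mathbf E\|\le N^{-2c_0}$ on $\Omega$ for some $c_0>0$. Define
$$\tau(r)=2r\,2^{-c_1nr^p}.$$
Choose $c_1$ so small that the bound of Lemma 10.1 with $\tau=\tau(r)$ is at most $N^{c_0}$. Then choose $C_1\ge1$ such that $\tau(r)\le r$ for $r\ge C_1b_n$. By Lemma 10.1 and (6.4), for every $r\in[C_1b_n,1]$, (6.5) holds for some $t\in[r,r+\tau(r)]$.

We apply this with $r=\max(\min(\alpha,\widehat\rho),C_1b_n)$. One of $\alpha,\widehat\rho$ is at most $t$, hence both are, and
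$$\max(\alpha,\widehat\rho)\le r+\tau(r)\le2r .$$

If $r=C_1b_n$, then $|\widehat\rho-\alpha|\le Cb_n$ and $n\alpha^p\le C$. Otherwise $r=\min(\alpha,\widehat\rho)\ge\alpha/2$, and
$$|\widehat\rho-\alpha|\le\tau(r)\le Cb_n2^{-c_1nr^p/2}.$$
In both cases, $|\widehat\alpha_n-\alpha|\le Cb_ne^{-cn\alpha^p}$ on $\Omega$. The contribution of $\Omega^c$ to the risk is at most $e^{-cN^{1/5}}$, which is negligible.

### 6.4. The lower bound

Let $b=\max(a,b_n)$, and let $c_2>0$ be a small constant. Let $q$ be the power of $2$ in $(c_2b^{-p}/2,c_2b^{-p}]$. We take $a_0$ small enough that $q\ge2$.

Choose $2q$ disjoint cubes in $S$ with equal sides of order $q^{-1/d}$. On each, place a rescaled copy $e_i$ of a fixed smooth compactly supported function with integral zero, normalized in $L^2$.

Let $O$ be an orthogonal $q\times q$ matrix with entries $\pm q^{-1/2}$. For $\eta\in[0,1]$, let $J_\eta$ be the $q\times q$ matrix with ones on the superdiagonal, $\eta$ in the lower left corner and zeros elsewhere. Set
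$$Y_\eta=\begin{pmatrix}0&O^{\mathsf T}\\O(\mathrm{Id}+J_\eta)&0\end{pmatrix},\qquad g_\eta(x,y)=b\sum_{i,j=1}^{2q}Y_\eta(i,j)\,e_i(x)e_j(y),$$
and $\mathcal P_\eta(x,y,z)=1+g_\eta(x,y)+g_\eta(x,z)$.

The entries of $Y_\eta$ are at most $2q^{-1/2}$ in modulus. The functions $e_i\otimes e_j$ have disjoint supports and Hölder norms at most $Cq^{1+s/d}$. Therefore
$$\|g_\eta\|_s\le Cbq^{1/2+s/d}\le Cc_2^{1/p},\qquad\|g_\eta-g_0\|_\infty\le Cc_2^{1/p}\eta .$$
For $c_2$ small, it follows that $\mathcal P_\eta\in\Theta$ and $\|\mathcal P_\eta-\mathcal P_0\|_\infty\le\eta$.

The kernel $\mathcal Q$ of $\mathcal P_\eta$ is $1+g_\eta$, so the nonzero spectrum of $A$ is that of $bY_\eta$. The matrix $Y_\eta^2$ is block diagonal with two blocks similar to $\mathrm{Id}+J_\eta$, and the eigenvalues of $J_\eta$ are the $q$-th roots of $\eta$. Hence
$$\alpha(\mathcal P_\eta)=b\sqrt{1+\eta^{1/q}}\ge a.$$

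Take $\eta=N^{-1/2}$. By (10.1), the Kullback divergence between the laws of the observation under $\mathcal P_\eta$ and $\mathcal P_0$ is at most $L$. On the other hand, since $nb^p\le1+na^p$,
$$\alpha(\mathcal P_\eta)-\alpha(\mathcal P_0)\ge\frac b3\,2^{-n/(2q)}\ge c\,b_ne^{-Cna^p}.$$
The two-point bound recalled after (10.1) completes the proof. ∎

## 7. Proof of Theorem 4.1 and Corollary 4.2

In this section, constants may depend on $a$. By Lemma 10.1, there is $t\in[a/4,a/2]$ such that $\|(z-A)^{-1}\|\le C$ on $|z|=t$. Let $\Pi$ be the spectral projection of $A$ for $\{|z|>t\}$, let $W\ne\{0\}$ be its range, and let $A_W=A|_W$. Cauchy's formula on the annulus $t<|z|<2$ gives
$$\|A_W^{-k}\Pi\|\le Ct^{-k},\qquad k\ge0.\tag{7.1}$$

We call an operator *real* if it commutes with complex conjugation. We first show that every small real perturbation of $A_W$ comes from a transition density.

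**Lemma 7.1.** *For each real operator $E$ on $W$ with $\|E\|\le c$, there is a transition density $\mathcal P_E\ge1/(2L)$ such that $\|\mathcal P_E-\mathcal P\|_s\le C\|E\|$, and whose operator on $\mathcal B_0$ is $A+E\Pi$.*

*Proof.* Let $G=A_W^{-1}EA_W^{-1}\Pi$. Then $AGA=E\Pi$ and $\|G\|\le C\|E\|$. Put
$$g(x,y)=\int_S\big(\mathcal Q(x,x')-1\big)\,\big[G\,\mathcal Q(\cdot,y)\big](x')\,dx'.$$
This is well defined, because $\mathcal Q(x,\cdot)-1$ has integral zero.

The function $g$ is real. It is a bilinear form of norm at most $C\|G\|$, evaluated at the maps $x\mapsto\mathcal Q(x,\cdot)-1$ and $y\mapsto\mathcal Q(\cdot,y)$. These maps have bounded Hölder norms of order $s$ with values in $\mathcal B$, so $\|g\|_s\le C\|E\|$.

Since $\int\mathcal Q(\cdot,y)\,dy=\mathbf 1$ vanishes in $\mathcal B_0$, we have $\int g(x,y)\,dy=0$. The kernel $g$ induces $AGA$ on $\mathcal B_0$. We take $\mathcal P_E(x,y,z)=\mathcal P(x,y,z)+g(x,y)+g(x,z)$. ∎

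*Proof of Theorem 4.1.* We work on $\Omega$ and take $\kappa=a/8$. The condition on $K$ gives $\epsilon^K=o(N^{-1/2})$, so $\|\mathbf E\|\le CN^{-3/10}$ by (6.3).

*Step 1: reduction to $W$.* For $f\in W$, let $\mathbf Jf=((\kappa A_W^{-1})^{k-1}f)_{k\ge1}$. By (7.1), $\|\mathbf J\|\le C$, and we have $\mathbf A\mathbf J=\mathbf JA_W$. The map $\boldsymbol\Pi:(f_k)\mapsto\mathbf J\Pi f_1$ is a projection commuting with $\mathbf A$. The spectrum of $\mathbf A$ on its range lies in $\{|z|>t\}$, and the spectrum on its kernel lies in $\{|z|<t\}$. So $\boldsymbol\Pi$ is the spectral projection of $\mathbf A$ for $\{|z|>t\}$.

Let $\boldsymbol\Pi'$ be the corresponding projection for $\mathbf A+\mathbf E$. By (6.4) and the resolvent identity, $\|\boldsymbol\Pi'-\boldsymbol\Pi\|\le C\|\mathbf E\|$. Thus $\boldsymbol\Pi$ maps the range of $\boldsymbol\Pi'$ bijectively onto $\mathbf JW$, and the inverse map $\Lambda$ satisfies $\|\Lambda-\mathrm{Id}\|\le C\|\mathbf E\|$.

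The restriction of $\mathbf A+\mathbf E$ to the range of $\boldsymbol\Pi'$ is therefore similar to the operator $\boldsymbol\Pi(\mathbf A+\mathbf E)\Lambda=\mathbf A+\boldsymbol\Pi\mathbf E\Lambda$ on $\mathbf JW$. By Lemma 6.2, the roots of $\chi$ in $\{|z|>t\}$ are exactly the eigenvalues of $A_W+E$, where
$$E=\mathbf J^{-1}\boldsymbol\Pi\mathbf E\Lambda\mathbf J=\sum_{k\ge1}\Pi D_k\pi A_W^{1-k}+O(\|\mathbf E\|^2).$$
The operator $E$ is real and $\|E\|\le CN^{-3/10}$. The spectrum of $A+E\Pi$ consists of these roots together with the spectrum of $A$ in $\{|z|<t\}$. Lemma 7.1 now gives $\widehat\rho=\alpha(\mathcal P_E)<1$, so that $\widehat\alpha_n=\alpha(\mathcal P_E)$.

*Step 2: the size of $E$.* By Lemma 6.1 and (6.1), uniformly on $\Omega$ and over $\Theta_a$,
$$E=\sum_{k=1}^K\Pi D_k^\circ\pi A_W^{1-k}+o(N^{-1/2}).\tag{7.2}$$

The operator $\mathcal QD_k^\circ\pi\mathcal Q$ has an integral kernel. Its value at $(x,y)$ is a sum of a bounded number of terms $\ell(\Delta_jf)$, with
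$$\ell(g)=(\mathcal Q\Gamma_ig)(x),\qquad f=\Gamma_l\pi\,\mathcal Q(\cdot,y).$$
By (6.1) and $\mathcal Q\le L$, we have $|\ell(\mathbf 1_I)|\le C/m$ and $\|f\|_\infty\le C$. Let $Z_k$ be the $L^2(S^2)$ norm of this kernel. Integrating (6.2) over $(x,y)$ gives $\mathbb E[Z_k^2\mathbf 1_{\Omega_0}]\le C/N$.

Since $\mathcal Q$ maps $L^2$ into $\mathcal B$ with norm at most $L$, we have $\|A^2D_k^\circ\pi A\|\le LZ_k$. Moreover,
$$\Pi D_k^\circ\pi A_W^{1-k}=(A_W^{-2}\Pi)\,(A^2D_k^\circ\pi A)\,A_W^{-k}.$$
With (7.1) and (7.2), this yields $\mathbb E[\|E\|^2\mathbf 1_\Omega]\le C/N$. Markov's inequality and Lemma 7.1 prove the theorem with $\mathcal P'=\mathcal P_E$. ∎

*Proof of Corollary 4.2.* (i) Let $\eta_n=(4LN)^{-1/2}$, and let $\|\mathcal P'-\mathcal P\|_s\le\eta_n$. By (10.1) and Pinsker's inequality, the two laws are at total variation distance less than $1/2$. The events on which the given estimator is within $\varepsilon$ of $\alpha(\mathcal P)$ and of $\alpha(\mathcal P')$ must therefore intersect. Hence $\omega(\mathcal P,\eta_n)\le2\varepsilon$. It remains to apply Theorem 4.1 with $n+j$ generations and $\eta=\eta_n$.

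(ii) Here constants depend on $\mathcal P$. Let $\Sigma$ be the set of eigenvalues of modulus $\alpha$. For small $\delta>0$ and $\alpha-\delta\le|z|\le2$, we have $\|(z-A)^{-1}\|\le C\operatorname{dist}(z,\Sigma)^{-k_*}$.

If $\|\mathcal P'-\mathcal P\|_s\le\eta$, then $\|A'-A\|\le\eta$. For $\theta\in[0,1]$, the spectrum of $A+\theta(A'-A)$ in this annulus thus lies in the discs of radius $C\eta^{1/k_*}$ around the points of $\Sigma$. By continuity in $\theta$, each disc contains an eigenvalue of $A'$. So $\omega(\mathcal P,\eta)\le C\eta^{1/k_*}$.

For the converse, take a Jordan basis of $A_W$ compatible with conjugation, and a block of size $k_*$ at some $\lambda\in\Sigma$. Let $E$ have the entry $\eta\lambda^{k_*}$ in the lower left corner of this block. If $\lambda$ is not real, put the conjugate entry in the conjugate block. All other entries are zero. Then $E$ is real, and $A_W+E$ has the eigenvalue $\lambda(1+\eta^{1/k_*})$. Lemma 7.1 gives
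$$\|\mathcal P_E-\mathcal P\|_s\le C\eta,\qquad\alpha(\mathcal P_E)\ge\alpha(1+\eta^{1/k_*}).$$
This proves the estimate of $\omega$. The two consequences follow from Theorem 4.1 and from $\omega(\mathcal P,\eta_n)\le2\varepsilon$. ∎

## 8. Proof of Theorem 4.4

We use Section 7 with $a=\alpha$, and write $\langle\psi,f\rangle=\int\psi f$. With probability tending to one, $\widehat\alpha_n=|\widehat\lambda|$, where $\widehat\lambda$ is the simple real eigenvalue of $A_W+E$ near $\lambda$. First order perturbation and (7.2) give
$$\widehat\lambda-\lambda=\sum_{k=1}^K\lambda^{1-k}\langle\psi,D_k^\circ\pi\varphi\rangle+o_{\mathbb P}(N^{-1/2}).$$

By (6.1), we have $\pi\varphi=\varphi+O(\epsilon)$ and $\Gamma_1\pi\varphi=\lambda\varphi+O(\epsilon)$ in $\mathcal B$. Similarly, $\langle\psi,\Gamma_1\mathbf 1_I\rangle=\lambda\langle\psi,\mathbf 1_I\rangle+O(\epsilon/m)$. For $i\ge2$, $\Gamma_i\pi\varphi=O(\epsilon)$ and $\langle\psi,\Gamma_i\mathbf 1_I\rangle=O(\epsilon/m)$. By (6.2), all these error terms contribute $o_{\mathbb P}(N^{-1/2})$.

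Put $\zeta_j=\lambda^{-j}\langle\psi,\Delta_j\varphi\rangle$ for $j\ge1$, and $\zeta_j=0$ otherwise. Up to $o_{\mathbb P}(N^{-1/2})$, the difference $\widehat\lambda-\lambda$ equals
$$\lambda\sum_{k=1}^K(\zeta_k-2\zeta_{k-1}+\zeta_{k-2})=\lambda(\zeta_K-\zeta_{K-1})=\lambda^{1-K}\sum_I\frac{\langle\psi,\mathbf 1_I\rangle}{|U_I|}\sum_{u\in U_I}\delta_u,$$
where
$$\delta_u=2^{1-K}\sum_{w\in u\mathbb G_{K-1}}\Big(\frac{\varphi(X_{w0})+\varphi(X_{w1})}2-\lambda\varphi(X_w)\Big).$$
Given $\mathcal F$, the $\delta_u$ are independent, bounded and centered, with variances $2^{1-K}\mathcal Q^{K-1}v(X_u)$. Their coefficients are $O(1/N)$ on $\Omega_0$.

Given generation $n-K-1$, the count $|U_I|$ is a sum of independent variables with values in $[0,2]$. Its mean is $|U|\int_I\mu_n$, where $\mu_n(y)$ is the average of $\mathcal Q(X_w,y)$ over that generation. By (10.2) and equicontinuity, $\mu_n\to\mu$ uniformly, in probability. Hoeffding's inequality then shows that $|U_I|/(|U|\int_I\mu)\to1$ uniformly in $I$, in probability.

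Using (10.2) again, $N$ times the conditional variance of the sum converges in probability to $2\alpha^{2-2K}\int(\psi^2/\mu)\,\mathcal Q^{K-1}v$. Lindeberg's theorem, applied conditionally on $\mathcal F$, concludes the proof. ∎

## 9. Proof of Theorem 5.1

### 9.1. Proof of (i)

Fix a partition of $S$ into equal cubes $I$, whose mesh depends only on $d,s,L$ and is specified below. For the chain started from $\mu$, let
$$v_k=\sum_I\operatorname{Var}_\mu\big(2^{-k}M_{\mathbb G_k}(\mathbf 1_I)\big),\qquad G(w)=\sum_{k\ge0}v_kw^k .$$

*Step 1: if $\alpha\ge2^{-1/2}$, then $v_k\ge c\alpha^{2k}$.* Let $\psi$ be a left eigenfunction for an eigenvalue of modulus $\alpha$, with $\|\psi\|_\infty=1$. Then $\int\psi=0$, and the eigenvalue equation bounds the $\bar s$-Hölder constant of $\psi$ by $C$. We choose the mesh so small that this forces $|\int_I\psi|\ge|I|/2$ for some cube $I$. For this cube,
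$$\frac{|I|}2\,\alpha^k\le\Big|\int\psi\,\big(\mathcal Q^k\mathbf 1_I-\langle\mu,\mathbf 1_I\rangle\big)\Big|\le\sqrt{L\operatorname{Var}_\mu(\mathcal Q^k\mathbf 1_I)}\le\sqrt{Lv_k}.$$

*Step 2: continuation of $G$.* Consider the bounded bilinear form on $\mathcal B_0$
$$\mathfrak b(f,g)=\mathbb E_\mu\big[(f(X_0)-\langle\mu,f\rangle)(g(X_1)-\langle\mu,g\rangle)\big].$$
Splitting the tree at the root gives
$$v_{k+1}=\tfrac12v_k+\tfrac12\sum_I\mathfrak b(A^k\mathbf 1_I,A^k\mathbf 1_I).$$

Take a circle of radius $t\in[1/8,1/4]$ from Lemma 10.1. Let $\Pi$ and $W$ be the spectral projection and subspace outside it, and let $\lambda_i$ be the eigenvalues of $A_W$, counted with multiplicity. Then $\dim W\le C$, $\|A^k\Pi\|\le C$ and $\|A^k(\mathrm{Id}-\Pi)\|\le C4^{-k}$.

Up to $O(4^{-k})$, the last sum is therefore a uniformly bounded sequence that depends linearly on $(A_W\otimes A_W)^k$. Put
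$$R(w)=(1-w/2)\prod_{i,j}(1-\lambda_i\lambda_jw).$$
By the Cayley–Hamilton theorem, $RG$ extends analytically to $|w|\le3$, where it is bounded by $C$. The degree of $R$ is at most a constant $q$, and its roots have modulus at least $\beta^{-2}$.

*Step 3: stability.* Let $\mathcal P,\mathcal P'\in\Theta$, and put $\varrho=2^{-n/2}+\max_{k\le n/2}|v_k-v_k'|$. The function $\Psi=RR'(G-G')$ is bounded by $C\varrho$ on $|w|\le1/2$ and by $C$ on $|w|\le3$. By the three circles theorem, $|\Psi|\le C\varrho^c$ on $|w|\le2$.

Suppose that $\eta=\beta-\beta'>0$, so that $\beta=\alpha$. At $w=(1-x)\beta^{-2}$, with $x\in(0,1)$, Steps 1 and 2 give
$$|R(w)|\ge x^q,\qquad|R'(w)|\ge\eta^q,\qquad G(w)\ge c/x,\qquad G'(w)\le C\eta^{-q}.$$
Take $x=c_3\eta^q$, with $c_3$ so small that $G(w)-G'(w)\ge1$. Then $|\Psi(w)|\ge c\eta^{q^2+q}$. We conclude that
$$|\beta-\beta'|\le C\varrho^{\,c}.\tag{9.1}$$

*Step 4: the estimator.* For $k\le n/2$, let $\widehat v_k$ be the sum over $I$ of the empirical variances of $2^{-k}M_{u\mathbb G_k}(\mathbf 1_I)$, $u\in\mathbb G_{n-k}$. It depends only on generation $n$.

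Given generation $n-k$, these variables are independent and bounded. Applying (10.2) to their first two conditional moments gives
$$\mathbb E\max_{k\le n/2}|\widehat v_k-v_k|\le CN^{-c}.$$
Fix a countable subset of $\Theta$ whose vectors $(v_k)_{k\le n/2}$ are dense among those of $\Theta$. Let $\check{\mathcal P}$ be its first element that minimizes $\max_k|\widehat v_k-v_k(\cdot)|$ up to $1/N$, and set $\widehat\beta_n=\beta(\check{\mathcal P})$. The claim follows from (9.1) and Jensen's inequality.

### 9.2. Proof of (ii)

It suffices to treat $d=1$, since further coordinates can be taken independent and uniform. Fix $a_2\in(a_1,2^{-1/2})$. Let $Y,Z,\xi$ be independent standard Gaussian variables, and put
$$X=a_2(Y+Z)+\sqrt{1-2a_2^2}\,\xi.$$
Let $\Phi$ be the standard Gaussian distribution function, and $\mathcal P^G$ the density of $(\Phi(X),\Phi(Y),\Phi(Z))$. It is a transition density with $\int\mathcal P^G(x,y,z)\,dx=1$. Its kernel $\mathcal Q^G$ is symmetric, and $\mathcal Q^G\Phi^{-1}=a_2\Phi^{-1}$.

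Let $H_t$ be the Neumann heat kernel on $[0,1]$, which is smooth, positive, symmetric and Markov. The transition density $\mathcal P_t=H_t^{\otimes3}\mathcal P^G$ is smooth and positive on $S^3$, and it still integrates to one in $x$. Its kernel $H_t\mathcal Q^GH_t$ is self-adjoint on $L^2$, so
$$\alpha(\mathcal P_t)\ge\langle H_t\Phi^{-1},\mathcal Q^GH_t\Phi^{-1}\rangle\xrightarrow[t\to0]{}a_2 .$$

Fix $t$ with $\alpha(\mathcal P_t)\ge a_1$. For $L$ large, the densities $1-\theta+\theta\mathcal P_t$, $\theta\in[0,1]$, belong to $\Theta$, and their rates $\theta\alpha(\mathcal P_t)$ cover $[0,a_1]$. Under each of them, a uniform mother has two independent uniform daughters. By induction, every generation is an i.i.d. uniform sample. ∎

## 10. Appendix

We first prove the resolvent estimate used above.

**Lemma 10.1.** *Let $\mathcal P\in\Theta$ and $0<\tau\le r\le1$. There is $t\in[r,r+\tau]$ such that*
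$$\sup_{|z|=t}\|(z-A)^{-1}\|\le(2r/\tau)^{Cr^{-p}}.$$
*Moreover, $A$ has at most $L^2/r^2$ eigenvalues of modulus at least $r$, counted with multiplicity.*

*Proof.* Let $\mathcal H=L^2(S)/\mathbb C\mathbf 1$. Let $\iota:\mathcal B_0\to\mathcal H$ be the natural map, and $A_1:\mathcal H\to\mathcal B_0$ the bounded operator induced by $\mathcal Q$. Then $A=A_1\iota$ and $A_{\mathcal H}=\iota A_1$ have the same nonzero eigenvalues, with the same multiplicities. The last assertion follows, because $A_{\mathcal H}$ has Hilbert–Schmidt norm at most $L$. Since
$$(z-A)^{-1}=z^{-1}\big(\mathrm{Id}+A_1(z-A_{\mathcal H})^{-1}\iota\big),$$
it suffices to bound the resolvent of $A_{\mathcal H}$.

*Singular values.* Replace $\mathcal Q(\cdot,y)$ by its Taylor polynomials on $j^d$ equal cubes. This gives a kernel of rank at most $Cj^d$, with uniform error at most $Cj^{-s}$. The singular values of $A_{\mathcal H}$ therefore satisfy $\sum_{i>j}\sigma_i^2\le Cj^{-2s/d}$, whence $\sigma_j\le Cj^{-1/p}$.

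*A determinant.* Take $q=\lceil C_2r^{-p}\rceil$, with $C_2$ so large that $\sigma_q\le r/16$. Truncate the singular value decomposition to write $A_{\mathcal H}=F+F'$, with $F$ of rank at most $q$ and $\|F'\|\le r/16$. For $|z|\ge r/8$, set
$$F(z)=(z-F')^{-1}F,\qquad h(z)=\det(\mathrm{Id}-F(z)).$$

In finite dimension, the modulus of a determinant is the product of the singular values, and the norm of the inverse is the reciprocal of the smallest one. Consequently, both $|h(z)|$ and $|h(z)|\,\|(\mathrm{Id}-F(z))^{-1}\|$ are at most
$$\prod_{j\le q}(1+16\sigma_j/r)\le\prod_{j\le q}C(q/j)^{1/p}\le e^{Cq}.$$
As $z-A_{\mathcal H}=(z-F')(\mathrm{Id}-F(z))$, we obtain
$$\|(z-A_{\mathcal H})^{-1}\|\le\frac{16\,e^{Cq}}{r\,|h(z)|}.$$

*A lower bound for $|h|$.* The function $f(w)=h(r/(8w))$ is analytic on $|w|\le1$, with $f(0)=1$ and $|f|\le e^{Cq}$. By Jensen's formula, it has at most $Cq$ zeros $w_i$ in $|w|\le1/2$. Write $f(w)=f_1(w)\prod_i(1-w/w_i)$.

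Each factor of the product has modulus at least one on $|w|=1$, so $|f_1|\le e^{Cq}$. Also $f_1(0)=1$, and $f_1$ does not vanish in $|w|\le1/2$. Harnack's inequality gives $|f_1|\ge e^{-Cq}$ on $|w|\le1/8$. Thus, with $z_i=r/(8w_i)$ and for $|z|=t\in[r,2r]$,
$$|h(z)|\ge e^{-Cq}\prod_i\frac{\big|t-|z_i|\big|}{2r}.$$

The mean of $\log\big|t-|z_i|\big|$ over $t\in[r,r+\tau]$ is at least $\log(\tau/(2e))$. So for some $t$ in this interval, $|h|\ge e^{-Cq}(\tau/(4er))^{Cq}$ on $|z|=t$. This proves the lemma, the powers of $1/r$ being absorbed into $2^{Cr^{-p}}$. ∎

We end with two standard facts. For $\mathcal P\in\Theta$ and any transition density $\mathcal P'$, the chain rule and the bound of the Kullback divergence by the $\chi^2$ divergence give, for the laws of $(X_u,u\in\mathbb T_n)$,
$$\mathrm{KL}(\mathbb P_{\mathcal P'}\,\|\,\mathbb P_{\mathcal P})\le NL\,\|\mathcal P'-\mathcal P\|_\infty^2.\tag{10.1}$$
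The two error probabilities of any test between these laws sum to at least $e^{-\mathrm{KL}}/2$ [16, Chapter 2]. Every estimator of $\alpha$ therefore has risk at least $e^{-\mathrm{KL}}|\alpha(\mathcal P')-\alpha(\mathcal P)|/8$ under one of them.

Finally, let $f\in\mathcal B$ and $\tilde f=f-\langle\mu,f\rangle$. The second moment formula for BMC (see [8] or the appendix of [2]) and the bound $\|A\|\le1-1/L$ give
$$\mathbb E\big|2^{-j}M_{\mathbb G_j}(\tilde f)\big|^2\le2^{-j}\|\tilde f\|_\infty^2+\sum_{k<j}2^{k-j}\|\mathcal Q^k\tilde f\|_\infty^2\le Ce^{-cj}\|f\|_\infty^2.\tag{10.2}$$
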